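# A Short Proof of Sparseness and the Oracle Property for Adaptive ℓ₁ Estimation over a Confidence Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract— In this paper, a short proof is given of the asymptotic theorems of Rojas, Wahlberg and Hjalmarsson on weighted ℓ₁ minimization over an ellipsoid of squared radius $\delta_N$. As in their work, the number of parameters is fixed, and the initial estimator is asymptotically normal with a nonsingular, consistently estimated covariance. For a nonzero true parameter, the estimator is consistent if and only if $\delta_N\to0$. If the true parameter has a zero entry, its zeros are detected with probability tending to one if and only if $N\delta_N\to\infty$. Under both conditions on $\delta_N$, the refined estimator has the Oracle property. The proof places the selected support between two thresholding rules, by moving a candidate solution toward one explicit point of the ellipsoid. It uses no Lagrange multipliers or subgradients, and sparseness is obtained without a preliminary convergence rate.**

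## I. Introduction

A basic question about a sparse estimator is whether it finds the zeros of the true parameter. For the LASSO [1] this may fail, which led to the adaptive LASSO [2] and to its version for general models based on a quadratic approximation [3]. SPARSEVA [4], [5] replaces the penalty by a constraint on the fit. Rojas, Wahlberg and Hjalmarsson [6] carried this idea over to general model structures, and stated exact conditions for consistency and sparseness, together with an Oracle property. Their proofs are deferred to a report [7], and are described as similar to those of [4].

For penalized estimators, the usual proof of sparseness has two stages. One first derives a convergence rate, and then inserts it into the first order optimality conditions; see [2], [3], and [8] for a particularly compact version. A constrained estimator adds a third stage, because the equivalent penalty parameter depends on the data and has no known explicit expression [9, Section 2].

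In this paper we show that all three stages can be omitted. Suppose that an entry of the initial estimate is small, but that the corresponding entry of the sparse estimate is nonzero. We exhibit a feasible point such that a small step toward it lowers the cost, which is impossible. This yields a deterministic threshold below which an entry must vanish. The Cauchy–Schwarz inequality yields a threshold above which it cannot vanish. The results of [6] then follow in a few lines each.

Several ideas have precedents. For orthogonal regressors, the adaptive LASSO selects variables exactly by thresholding [10], and the conditions for consistent selection by thresholding go back at least to [11]. The three step estimator of [12] also reduces to thresholding. Amann and Schneider [8, Lemma 1] start from a deterministic bound on the difference between the adaptive LASSO and least squares, derived from the optimality conditions. The projection argument for the Oracle property is standard. The contribution here is the comparison argument of Lemma 3.1(c), which allows arbitrary correlations. The proofs in [4], [5], [7] were not available to us, so our comparison is with the route described above.

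Section II defines the estimator and Section III states the results. Section IV gives two small examples, and Section V concludes. All proofs are in the Appendices.

### Notation

For $W=W^T>0$, let $\|x\|_W:=(x^TWx)^{1/2}$. Convergence in probability and in distribution are written $\xrightarrow{p}$ and $\xrightarrow{d}$, and "w.p.a.1" means "with probability approaching one". We write $A_N\asymp_pB_N$ if $A_N/B_N$ and $B_N/A_N$ are both $O_p(1)$. The chi-square distribution function with one degree of freedom is $F(\cdot\,;1)$, and $M^\dagger$ is the Moore–Penrose inverse of $M$.

We use the continuous mapping theorem and Slutsky's theorem: if $X_N\xrightarrow{d}X$ and $A_N\xrightarrow{p}A$, with $A$ a constant matrix, then $A_NX_N\xrightarrow{d}AX$.

## II. Problem Statement

Let $\theta_0\in\mathbb R^n$ be the true parameter, with $n$ fixed. Order its entries so that the first $n_1$ are nonzero and the last $n_2=n-n_1$ are zero. For any $\theta\in\mathbb R^n$, let $\theta^2$ denote its last $n_2$ entries.

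From $N$ data samples we have an estimate $\hat\theta_N^{\rm init}$ and a symmetric matrix $\hat P_N$ such that

$$
\sqrt N(\hat\theta_N^{\rm init}-\theta_0)\xrightarrow{d}\mathcal N(0,P),\qquad \hat P_N\xrightarrow{p}P>0. \tag{1}
$$

In [6], the data come from a linear dynamical system and $\hat\theta_N^{\rm init}$ is assumed to be asymptotically efficient. In the usual sense of that term, this is (1) with $P^{-1}$ equal to the normalized Fisher information matrix. No other property of the system is needed.

Given deterministic numbers $\delta_N>0$, the method of [6] is as follows.

1) Compute $z:=\hat\theta_N^{\rm init}$ and $Q:=\hat P_N^{-1}$, and put $r:=\sqrt{\delta_N}$.

2) Let $\hat\theta_N$ be any solution of
$$
\min_\theta\ f(\theta):=\sum_{i=1}^n\frac{|\theta_i|}{|z_i|}\quad\text{s.t.}\quad\|\theta-z\|_Q\le r. \tag{2}
$$

3) Let $\hat\theta_N^{RE}$ be the solution of
$$
\min_\theta\ \|\theta-z\|_Q\quad\text{s.t.}\quad\theta_i=0\ \text{ whenever }(\hat\theta_N)_i=0. \tag{3}
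$$

The dependence of $z$, $Q$ and $r$ on $N$ is suppressed.

*Remark 2.1:* By (1), w.p.a.1 we have $\hat P_N>0$ and $z_i\ne0$ for all $i$. The latter follows from consistency if $i\le n_1$, and from the continuity of the limit law if $i>n_1$. We work on this event, where both problems have solutions. The definition of the estimators outside it does not affect any asymptotic statement.

## III. Theoretical Analysis

The analysis rests on one deterministic lemma, proved in Appendix A.

**Lemma 3.1 (Two thresholds):** *Let $\hat P_N>0$ and $z_i\neq0$ for all $i$. Every solution $\hat\theta$ of (2) satisfies the following, for each index $j$:*

*(a) $\|\hat\theta-z\|_Q=\min\{r,\|z\|_Q\}$.*

*(b) If $\hat\theta_j=0$, then $z_j^2\le(\hat P_N)_{jj}\,\delta_N$.*

*(c) If $n^2Q_{jj}\,z_j^2\le\delta_N$, then $\hat\theta_j=0$.*

The remaining results assume (1) and are proved in Appendix B. They are numbered as in [6], and each contains its counterpart there.

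### A. Consistency

**Theorem 3.1 (Consistency):** *Both $\|\hat\theta_N-\theta_0\|_2$ and $\|\hat\theta_N^{RE}-\theta_0\|_2$ are $O_p(N^{-1/2}+\sqrt{\delta_N})$. In particular, both estimators are consistent if $\delta_N\to0$. Conversely, if $\theta_0\ne0$ and $\hat\theta_N\xrightarrow{p}\theta_0$, then $\delta_N\to0$.*

**Corollary 3.1 (Exact order of consistency):** *If $\theta_0\ne0$, $\delta_N\to0$ and $N\delta_N\to\infty$, then $\|\hat\theta_N-\theta_0\|_2\asymp_p\sqrt{\delta_N}$.*

*Remark 3.1:* Both statements assume $\theta_0\ne0$ in [6], but a footnote there says that this assumption can be removed. That is not so for the converse in Theorem 3.1, or for Corollary 3.1. If $\theta_0=0$ and $N\delta_N\to\infty$, then $\hat\theta_N=\theta_0$ w.p.a.1 by Theorem 3.2 below, even when $\delta_N$ is constant. The other results do hold for $\theta_0=0$.

### B. Sparseness

The sparseness property is vacuous if $n_2=0$, so we exclude that case.

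**Theorem 3.2 (Sparseness):** *Let $n_2\ge1$. Then $\Pr\{\hat\theta_N^2=0\}\to1$ if and only if $N\delta_N\to\infty$. Moreover, along any subsequence on which $N\delta_N\le K<\infty$,*
$$
\limsup\ \Pr\{\hat\theta_N^2=0\}\le F(K;1)<1 .
$$

The hypotheses $\delta_N\to0$ and $\theta_0\neq0$ of [6] are not needed here. The BIC choice $\delta_N=n\ln(N)/N$ gives sparseness, whereas the AIC choice $\delta_N=2n/N$ has an asymptotic success probability of at most $F(2n;1)$.

### C. Oracle property

Let $M_{11}$ be the upper left $n_1\times n_1$ block of $P^{-1}$, and let $M:=\operatorname{diag}(M_{11},0)\in\mathbb R^{n\times n}$. For an efficient initial estimator, $M$ is the information matrix of the model in which the zeros of $\theta_0$ are known, padded with zeros.

**Theorem 3.3 (The Oracle property):** *If $\delta_N\to0$ and $N\delta_N\to\infty$, then w.p.a.1 $\hat\theta_N$ has exactly the same zero entries as $\theta_0$, and*
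$$
\sqrt N(\hat\theta_N^{RE}-\theta_0)\xrightarrow{d}\mathcal N(0,M^\dagger).
$$

## IV. Numerical Example

### A. A problem with two parameters

Take $Q=I$, $z=[1\ \ 0.1]^T$ and $r=0.2$. Lemma 3.1(c) gives $\hat\theta_2=0$, and part (b) gives $\hat\theta_1\ne0$. By part (a), $(1-\hat\theta_1)^2+0.01=0.04$, and the cheaper root is $\hat\theta_1=1-\sqrt{0.03}\approx0.827$. The refined estimate is $[1\ \ 0]^T$.

The mechanism behind (c) is visible here. From any feasible point with $\theta_2>0$, take a small step toward the feasible point $[1\ \ {-0.1}]^T$. The two entries of this target make opposite contributions to the cost, and the step lowers $f$.

### B. Sharpness of the threshold

Let $z=\mathbf 1$, the vector of ones, and $Q=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho<1$. Then $Q_{jj}z_j^2=1$ for every $j$. If
$$
\delta_N<\|z\|_Q^2=n+n(n-1)\rho,
$$
the origin is infeasible, so some $\hat\theta_j$ is nonzero. Letting $\rho\to1$ shows that the factor $n^2$ in Lemma 3.1(c) cannot be reduced.

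## V. Conclusions

The support selected by (2) lies between those of two thresholding rules applied to the initial estimate, and both thresholds are proportional to $\sqrt{\delta_N}$. Under (1), the estimates of the zero parameters are of order $N^{-1/2}$, while those of the nonzero parameters are of order one. The conditions $N\delta_N\to\infty$ and $\delta_N\to0$ place the thresholds between these two scales. This observation, the constraint in (2) and a linear projection give all the asymptotic results of [6].

## Appendix A: Proof of Lemma 3.1

(a) If $\|z\|_Q\le r$, the origin is feasible, so $\hat\theta=0$. Otherwise $\hat\theta\ne0$. The constraint is then active, or else $(1-\epsilon)\hat\theta$ would be feasible and cheaper for small $\epsilon>0$.

(b) Let $p$ be the $j$th column of $\hat P_N$, so that $\|p\|_Q^2=(\hat P_N)_{jj}$. If $\hat\theta_j=0$, then $z_j=p^TQ(z-\hat\theta)$. The Cauchy–Schwarz inequality gives $z_j^2\le(\hat P_N)_{jj}\,\delta_N$.

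(c) Suppose that $\hat\theta_j\ne0$. Let $v$ be the vector $z$ with its $j$th entry replaced by
$$
v_j:=-(n-1)\,|z_j|\operatorname{sgn}(\hat\theta_j).
$$
Then $\|v-z\|_Q\le n|z_j|\sqrt{Q_{jj}}\le r$, so $v$ is feasible. By convexity, so is $\theta:=(1-\epsilon)\hat\theta+\epsilon v$ for $0<\epsilon<1$. For $\epsilon$ small enough, $\theta_j$ has the sign of $\hat\theta_j$, and therefore
$$
\frac{|\theta_j|}{|z_j|}=(1-\epsilon)\frac{|\hat\theta_j|}{|z_j|}-(n-1)\epsilon,
\qquad
\frac{|\theta_i|}{|z_i|}\le(1-\epsilon)\frac{|\hat\theta_i|}{|z_i|}+\epsilon\quad(i\ne j).
$$
Summing gives $f(\theta)\le(1-\epsilon)f(\hat\theta)<f(\hat\theta)$, a contradiction. ∎

## Appendix B: Proofs of the Asymptotic Results

Since $Q\xrightarrow{p}P^{-1}>0$, there are constants $0<c<C$ such that, w.p.a.1,
$$
c\|x\|_2\le\|x\|_Q\le C\|x\|_2\quad\text{for all }x. \tag{4}
$$

*Proof of Theorem 3.1:* The vector $\hat\theta_N$ is feasible for (3), so
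$$
\|\hat\theta_N^{RE}-z\|_Q\le\|\hat\theta_N-z\|_Q\le r.
$$
Together with (4) and $z-\theta_0=O_p(N^{-1/2})$, this gives both rates.

Conversely, if $\hat\theta_N\xrightarrow{p}\theta_0$, then Lemma 3.1(a) gives $\min\{r,\|z\|_Q\}=\|\hat\theta_N-z\|_Q\xrightarrow{p}0$. Since $\|z\|_Q\xrightarrow{p}\|\theta_0\|_{P^{-1}}>0$, this forces $r\to0$. ∎

*Proof of Corollary 3.1:* W.p.a.1 we have $\|z\|_Q>r$, and hence $\|\hat\theta_N-z\|_Q=r$ by Lemma 3.1(a). Also, $\|z-\theta_0\|_Q=O_p(N^{-1/2})=o_p(r)$. Thus $\|\hat\theta_N-\theta_0\|_Q/r\xrightarrow{p}1$, and (4) completes the proof. ∎

*Proof of Theorem 3.2:* Fix $j>n_1$. By (1), $Nn^2Q_{jj}z_j^2=O_p(1)$. If $N\delta_N\to\infty$, this quantity is at most $N\delta_N$ w.p.a.1, and then $(\hat\theta_N)_j=0$ by Lemma 3.1(c). There are finitely many such $j$, which proves sufficiency.

If $N\delta_N\not\to\infty$, there is a subsequence on which $N\delta_N\le K$ for some finite $K$. Along it, Lemma 3.1(b) and (1) give
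$$
\Pr\{\hat\theta_N^2=0\}\le\Pr\{Nz_j^2/(\hat P_N)_{jj}\le K\}+o(1)\to F(K;1)<1. \qquad ∎
$$

*Proof of Theorem 3.3:* W.p.a.1, the first $n_1$ entries of $\hat\theta_N$ are nonzero by Theorem 3.1, and the others vanish by Theorem 3.2. If $n_1=0$, then $\hat\theta_N^{RE}=0$ on this event and $M=0$, so we are done.

Otherwise, let $J:=[I_{n_1}\ \ 0]^T\in\mathbb R^{n\times n_1}$. On the same event, (3) is a least squares problem over the range of $J$, so
$$
\hat\theta_N^{RE}=\Pi_Nz,\qquad\Pi_N:=J(J^TQJ)^{-1}J^TQ .
$$
As $\Pi_N\theta_0=\theta_0$, we obtain $\sqrt N(\hat\theta_N^{RE}-\theta_0)=\Pi_N\sqrt N(z-\theta_0)$ w.p.a.1. Now $\Pi_N\xrightarrow{p}\Pi:=JM_{11}^{-1}J^TP^{-1}$, where $M_{11}=J^TP^{-1}J$. By Slutsky's theorem, the limit law is normal with zero mean and covariance
$$
\Pi P\Pi^T=JM_{11}^{-1}J^T=M^\dagger. \qquad ∎
$$

## References

[1] R. Tibshirani, "Regression shrinkage and selection via the LASSO," *Journal of the Royal Statistical Society, Series B*, vol. 58, pp. 267–288, 1996.

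[2] H. Zou, "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, vol. 101, pp. 1418–1429, 2006.

[3] H. Wang and C. Leng, "Unified LASSO estimation by least squares approximation," *Journal of the American Statistical Association*, vol. 102, pp. 1039–1048, 2007.

[4] C. R. Rojas and H. Hjalmarsson, "Sparse estimation based on a validation criterion," in *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, Orlando, 2011.

[5] C. R. Rojas, R. Tóth, and H. Hjalmarsson, "Sparse estimation of polynomial and rational dynamical models," *IEEE Transactions on Automatic Control*, vol. 59, pp. 2962–2977, 2014.

[6] C. R. Rojas, B. Wahlberg, and H. Hjalmarsson, "A sparse estimation technique for general model structures," in *Proc. European Control Conference*, Zürich, 2013.

[7] C. R. Rojas, B. Wahlberg, and H. Hjalmarsson, "A sparse estimation technique for general model structures," technical report, KTH, 2013.

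[8] N. Amann and U. Schneider, "Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning," arXiv:1810.02665.

[9] H. Ha, J. S. Welsh, C. R. Rojas, and B. Wahlberg, "An analysis of the SPARSEVA estimate for the finite sample data case," arXiv:1703.09351.

[10] B. M. Pötscher and U. Schneider, "On the distribution of the adaptive LASSO estimator," arXiv:0801.4627.

[11] P. Bauer, B. M. Pötscher, and P. Hackl, "Model selection by multiple test procedures," *Statistics*, vol. 19, pp. 39–44, 1988.

[12] L. Dai and K. Pelckmans, "Sparse estimation from noisy observations of an overdetermined linear system," arXiv:1402.2864.
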